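# Online Packing under Locally Uniform Arrival Orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online packing LPs can be solved almost optimally when requests arrive in uniformly random order. Kesselheim, Kleinberg and Niazadeh (2015) asked which random-order guarantees survive if we know only that every $k$ requests are ordered uniformly, up to an error $\delta$. *We show that the packing guarantee survives, up to logarithmic factors.* We replace randomness by a deterministic property of the order: the spending of one offline optimum should drift little over every time window. We propose Lag-Averaged Pricing (LAP), a deterministic posted-price rule whose analysis rests on this property. With $m$ resources and budget $B$, its competitive ratio is
$$1-O\!\left(\frac{\log B\,\log (mB)}{\sqrt B}+m\delta\right)$$
whenever $k\ge 3B$, for any number $n$ of requests. When individual values are small, $k=3$ already gives ratio $1-\varepsilon$ for large $B$ and small $\delta$, while $k=2$ does not. Finally, for budgets above a threshold of order $\varepsilon^{-2}\,\mathrm{polylog}(m/\varepsilon)$, the least entropy of an arrival order that permits ratio $1-\varepsilon$ is $\Theta(\log(m/\varepsilon)+\log\log(n/B))$.

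## 1 Introduction

In online packing, $n$ requests compete for $m$ resources, and each must be served or refused on arrival. Under adversarial order, large budgets do not bring an algorithm close to the offline optimum. Under uniformly random order they do: a budget of order $\varepsilon^{-2}\log(2m)$ is necessary and sufficient for ratio $1-\varepsilon$ (Agrawal et al., 2014; Kesselheim et al., 2014). Uniformity, however, is a strong assumption, worth about $n\log n$ nats of entropy.

Kesselheim, Kleinberg and Niazadeh (2015), henceforth KKN, proposed a local substitute, the *uniform-induced-ordering property* (UIOP). They showed that it suffices for the secretary problem and for a single cardinality constraint. They asked which other guarantees are approximately preserved (their Question 4), and suggested packing LPs as a next case. We know of no earlier $(1-\varepsilon)$ guarantee for general packing under UIOP.

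The difficulty is that the standard analyses need the next request to be random given the past. A UIOP distribution can be supported on $O(\log n)$ orders, so that a short prefix determines the future. The instance is chosen after the distribution. It may therefore contain requests that push the price of a resource up just before the optimum needs it.

We take our approach from Sima, Papagiannis, Grama and Szpankowski (2026), who study temperature sampling for language models under one cross-entropy budget. They bound the online loss deterministically by the *drift* of the offline optimum, that is, the largest gap between its cumulative spending and an even schedule. Probability enters only afterwards, to bound the drift, and a tightened budget restores feasibility. Drift is a statistic of one fixed solution and does not involve the algorithm. Very little randomness is needed to control it.

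Their bound uses a single multiplier, which converges under a curvature assumption. Packing has $m$ multipliers and no curvature. We therefore measure drift at every time scale, and design prices whose oscillations generate enough revenue to pay for it.

**Our contributions.**

**1.** *A guarantee for individual orders* (Theorem 1). If $m+1$ vectors fixed by the instance have small windowed drift, LAP collects nearly all of the optimal value that arrives after a short observation phase. It is given no estimate of the optimum.

**2.** *Packing under UIOP* (Theorem 2). The budget and the parameter $k$ need only be $\varepsilon^{-2}\mathrm{polylog}(m/\varepsilon)$, with $\delta=\varepsilon/m$.

**3.** *Triples suffice in large markets* (Theorem 3), while pairs do not.

**4.** *The entropy of the arrival order* (Theorems 4 and 5). We determine it up to an absolute constant, simultaneously in $n,m,B$ and $\varepsilon$, for budgets above our threshold.

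**Related work.** For selecting $B$ of $n$ items, KKN obtain ratio $1-O(B^{-1/3})-o(1)$ from non-uniform orders. Hajiaghayi et al. (2024) obtain $1-O(\sqrt{\log B/B})$ with entropy $O(\log\log n)$ when $B<\log n/\log\log n$. In that special case their error is smaller than ours by logarithmic factors.

Work on outliers and on learning from samples (Argue et al., 2022; Ghuge et al., 2025; Faw et al., 2026) treats many resources, but keeps the random part of the input fully independent. Balseiro et al. (2023) allow dependence under mixing or periodicity conditions. Braverman et al. (2026) compete with $F$ experts whose spending stays within distance $D$ of a schedule, with additive regret $O(D\sqrt{\log F})$ for fractional allocation. A grid of price vectors has $\log F$ at least linear in $m$, whereas our guarantee is multiplicative and logarithmic in $m$.

Exponential prices go back to Awerbuch et al. (1993). For their use with stochastic input, see Agrawal and Devanur (2015), Gupta and Molinaro (2016) and Ghuge et al. (2025). Balseiro et al. (2022) study dual updates with memory. The positivity argument behind Lemma 3 is inspired by the multipliers of Zames and Falb (1968). Sampling a small family of orders, and finding items that all orders of a small family separate, are ideas used by KKN.

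Section 2 states the protocol and defines drift. Section 3 presents the algorithm and the results. The longer proofs are in the appendices.

## 2 Setup of Online Protocol

**Conventions.** Logarithms are natural unless marked, and $\tilde O$ hides powers of $\log(m/\varepsilon)$. We write $\|a\|=\max_i a_i$ for $a\in[0,1]^m$, and $|u|=\sum_j u_j$ for $u\in[0,1]^n$.

**The offline optimization problem.** Request $j\in[n]$ has a finite menu $O_j\subset\mathbb R_+\times[0,1]^m$ of options $(v,a)$, including the null option $(0,0)$. Here $v$ is the value and $a$ is the consumption. The comparator is the fractional optimum
$$\mathrm{OPT}=\max\Big\{\sum_j v_j:\ (v_j,a_j)\in\operatorname{conv}O_j,\ \ \sum_j a_{j,i}\le B\ \text{ for all } i\in[m]\Big\}.$$
Unequal capacities reduce to this form by scaling rows.

**The online protocol.** The numbers $n,m,B$ are public. The algorithm and a distribution $\mathcal D$ on orders are fixed first, and an adversary who knows both chooses the menus.

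> An order $\pi\sim\mathcal D$ is drawn, and request $j$ arrives at position $\pi(j)$. The algorithm sees its label and menu and irrevocably picks an option. No budget may ever be exceeded.

The algorithm has *ratio* $c$ under $\mathcal D$ if its total value satisfies $\mathbb E[\mathrm{ALG}]\ge c\,\mathrm{OPT}$ on every instance.

**Definition 1 (UIOP; KKN).** $\mathcal D$ is $(k,\delta)$-UIOP if, for each set of $r\le k$ requests, each of its orderings has probability at least $(1-\delta)/r!$.

In particular, an event determined by the relative order of at most $k$ given requests has probability within $\delta$ of its probability under uniform order.

**Definition 2 (Windowed drift).** Fix an order and a vector $u\in[0,1]^n$. For a window $W$ of consecutive positions, let $u(W)$ be the sum of $u_j$ over the requests in $W$, and let $x_W=|u|\,|W|/n$. We call $u$ *$\rho$-regular* in this order if
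$$|u(W)-x_W|\le\tfrac12\sqrt{\rho\max\{\rho,x_W\}}\qquad\text{for every window }W. \tag{1}$$

**Remark 1 (Relation to global drift).** Put $R_t=u([1,t])-t|u|/n$. When $u$ is the spending of the optimum, $\max_t|R_t|$ is the drift parameter of Sima et al. If it is at most $\rho/4$, then $u$ is $\rho$-regular. Regularity is much weaker, since it allows a global drift of order $\sqrt{\rho|u|}$.

**Parameters.** Fix $\varepsilon\in(0,1/8]$ and an integer $\rho\ge4$. Let $J$ be the least positive integer with
$$2^J\ge128\,\varepsilon^{-2}J^2\log(m\rho2^J/\varepsilon), \tag{2}$$
and set
$$q=2^J,\qquad B_0=\rho q,\qquad \eta=\frac{\varepsilon}{8\rho J},\qquad \alpha=(1-\varepsilon)\rho\eta,\qquad K=\frac{2\rho}{\varepsilon}.$$
With $\ell=\log(m\rho/\varepsilon)$, we have $2\le J=O(\log(\ell/\varepsilon))$. The minimality of $J$ then gives
$$B_0=O\big(\rho\,\varepsilon^{-2}\,\ell\,\log^2(\ell/\varepsilon)\big). \tag{3}$$

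**Assumption 1 (Large budget).** $B\ge B_0$.

Under this assumption we multiply all consumptions by $B_0/B$, so that the budget is exactly $B_0$. If $n\le B_0$, every request can receive its best option. We therefore describe and analyze the algorithm for $B=B_0<n$.

## 3 Main Results

### 3.1 Offline Warm-Up: the Comparator

We attach $m+1$ *witness vectors* to an instance. They do not depend on the order, and the algorithm never sees them.

Fix an optimal solution $(v_j^*,a_j^*)_{j\in[n]}$. For each resource $i$, choose $u^{(i)}$ with $a^*_{j,i}\le u^{(i)}_j\le1$ and $|u^{(i)}|=B_0$. This is the spending of the optimum, padded to fill the budget.

The last witness records the scale of the values. For $\tau\ge0$ let
$$g_j(\tau)=\max\{\|a\|:(v,a)\in O_j,\ v>\tau\|a\|\},\qquad\Gamma(\tau)=\sum_j g_j(\tau),$$
with $\max\emptyset=0$. The step function $\Gamma$ is nonincreasing, right-continuous and eventually zero. Let $\tau^*$ be the least $\tau\ge0$ with $\Gamma(\tau)\le K$.

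If $\tau^*=0$, put $u^{(0)}=0$. Otherwise let $g_j=\lim_{\tau\uparrow\tau^*}g_j(\tau)$, so that $|g|>K$, and put $u^{(0)}=Kg/|g|$.

Call the first $\lfloor\varepsilon n\rfloor$ requests *observed*. Let $M$ be their fractional optimum under the full budget. Clearly $M\le\mathrm{OPT}$.

**Lemma 1 (Scale).** If $u^{(0)}$ is $\rho$-regular, then $\Gamma(M)\le K$.

*Proof.* It suffices to show $M\ge\tau^*$, so assume $\tau^*>0$. The observed window $W$ has $x_W\ge\varepsilon K-1\ge\rho$. By (1), $g(W)\ge u^{(0)}(W)\ge x_W/2\ge1$.

Each observed request with $g_j>0$ has an option with $\|a\|=g_j$ and $v\ge\tau^*g_j$. Take each of these options with weight $1/g(W)$. This uses at most one unit of each resource and has value at least $\tau^*$. ∎

### 3.2 Lag-Averaged Pricing

Divide the positions into $q$ *frames*, where frame $f$ ends at position $\lfloor fn/q\rfloor$. Each resource has a normalized price, which can only rise during a frame. Let $p_{f,i}$ be its value at the close of frame $f$, with $p_{f,i}=1$ for $f\le0$.

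A new frame opens at a discounted geometric mean of earlier closing prices. With $\nu_h=2^{-h-2}$ and $\nu_*=1-\sum_{h=0}^{J-1}\nu_h\ge\frac12$, define
$$G_{f,i}=p_{f,i}^{\nu_*}\prod_{h=0}^{J-1}p_{f-2^h,i}^{\nu_h}. \tag{4}$$
The price unit is $\Lambda=\varepsilon\eta M/(mJ)$, which is known once the observed requests have passed.

> **Algorithm 1: Lag-Averaged Pricing (LAP).** For $f=1,\dots,q$:
>
> 1. Set $p_i\leftarrow(1-\alpha)G_{f-1,i}$ for every $i$.
> 2. For each request of frame $f$:
>    - If it is observed, or some resource has less than one unit left, pick the null option.
>    - Otherwise pick an option maximizing $v-\Lambda\langle p,a\rangle$, taking the null option if the maximum is zero. Set $p_i\leftarrow p_i(1+\eta a_i)$ for every $i$.
> 3. Record $p_{f,i}=p_i$.

LAP is feasible on every order because of its one-unit safeguard. The factor $1-\varepsilon$ in $\alpha$ tightens the budget, and the next lemma shows that this reserve is enough.

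**Lemma 2 (The safeguard is idle).** If $\Gamma(M)\le K$, then LAP uses at most $B_0-1$ of each resource.

Let $\mathrm{Pay}_i$ be the sum of $p_ia_i$ over the chosen options, with $p_i$ taken before its update. Let $U_{f,i}$ be the mass of $u^{(i)}$ in frame $f$. The following estimate is the core of the paper.

**Lemma 3 (Payments cover the optimum).** If $u^{(i)}$ is $\rho$-regular, then for any sequence of chosen options,
$$(1-2\varepsilon)\sum_{f=1}^q p_{f,i}U_{f,i}\le\mathrm{Pay}_i+J/\eta .$$

The idea is as follows. If prices oscillate at scale $2^h$, the geometric mean (4) falls below the arithmetic mean. Prices recover from this cut only through further payments. The extra payment is quadratic in the oscillation, while the correlation between prices and the spending of the optimum is linear in it. Appendix A proves both lemmas.

### 3.3 Near-Optimality of LAP

**Theorem 1 (Guarantee for individual orders).** Let Assumption 1 hold. On every order in which $u^{(0)},\dots,u^{(m)}$ are $\rho$-regular,
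$$\mathrm{ALG}\ge(1-3\varepsilon)\mathrm{OPT}-V_{\rm obs},\qquad\text{where } V_{\rm obs}=\sum_{j\text{ observed}}v_j^*.$$

*Proof.* By Lemmas 1 and 2, each unobserved request $j$ receives an option $(v,a)$ that maximizes surplus at the current prices $p$. Since $(1-2\varepsilon)(v_j^*,a_j^*)\in\operatorname{conv}O_j$,
$$v\ge\Lambda\langle p,a\rangle+(1-2\varepsilon)\big(v_j^*-\Lambda\langle p,a_j^*\rangle\big).$$
In frame $f$ we have $p_i\le p_{f,i}$, and always $a^*_{j,i}\le u^{(i)}_j$. Summing over the unobserved requests gives
$$\mathrm{ALG}\ge(1-2\varepsilon)(\mathrm{OPT}-V_{\rm obs})+\Lambda\sum_i\Big(\mathrm{Pay}_i-(1-2\varepsilon)\sum_fp_{f,i}U_{f,i}\Big).$$
By Lemma 3, the last term is at least $-\Lambda mJ/\eta=-\varepsilon M\ge-\varepsilon\,\mathrm{OPT}$. ∎

**When is the drift small?** A violation of (1) can be detected from the relative order of a small random set of requests. Local uniformity therefore makes violations rare (Appendix B).

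**Theorem 2 (Packing under UIOP).** Take $\rho=\lceil C_0\log(m/\varepsilon)\rceil$ for a sufficiently large absolute constant $C_0$, so that
$$B_0=O\Big(\varepsilon^{-2}\log^2\frac m\varepsilon\;\log^2\frac{\log 2m}{\varepsilon}\Big). \tag{5}$$
If $B\ge B_0$, then for every $n$, LAP has ratio

1. $1-11\varepsilon-6m\delta$ under every $(3B_0,\delta)$-UIOP distribution;
2. $1-11\varepsilon-4\delta$ under every $(6mB_0,\delta)$-UIOP distribution.

Taking $\varepsilon$ to be a large constant multiple of $\log B\,\log(mB)/\sqrt B$ gives the ratio in the abstract. The theorem also covers the block-independent distributions of KKN, which are UIOP by their Theorem 2.

With larger budgets and small values, three requests at a time are enough (Appendix C).

**Theorem 3 (Triples suffice).** There is a choice of $\rho$ with $B_0=\tilde O(m\varepsilon^{-7})$ such that the following holds. If $B\ge B_0$ and every option has value at most $\mathrm{OPT}/B_0$, then
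$$\mathbb E[\mathrm{ALG}]\ge(1-O(\varepsilon))\,\mathrm{OPT}$$
under every $(3,1/B_0)$-UIOP distribution.

**Remark 2 (Pairs do not).** As KKN note, the uniform distribution on an order and its reverse is $(2,0)$-UIOP. For $n\ge8B$, the second construction in Appendix D shows that no algorithm has ratio above $7/8$ under it. This holds even with one resource and all values at most $\mathrm{OPT}/B$.

### 3.4 The Entropy of the Arrival Order

Let $H^*$ be the infimum of the Shannon entropy of $\mathcal D$ over all distributions under which some algorithm has ratio $1-\varepsilon$. In this subsection $B$ is an integer, $n\ge16B$ and $\varepsilon\le1/100$. We state the lower bound first.

**Theorem 4 (Lower bound).** Even for randomized fractional algorithms that are told the order in advance,
$$H^*\ge(1-20\varepsilon)\log\frac{m+\log_2(n/B)}{80\varepsilon}.$$

**Theorem 5 (Upper bound).** Suppose $B$ is at least the threshold $B_0$ of Theorem 2 for accuracy $\varepsilon/17$. Then a deterministic algorithm has ratio $1-\varepsilon$ under the uniform distribution on some list of $N$ orders, where
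$$\log N\le\log\log(n/B)+O(\log(m/\varepsilon)).$$

The proofs are in Appendices D and E.

**Corollary 1 (Optimal entropy).** For such budgets,
$$H^*=\Theta\big(\log(m/\varepsilon)+\log\log(n/B)\big),$$
with absolute constants.

## 4 Concluding Remarks

Near-optimal online packing does not require an unpredictable future. It is enough that a few fixed vectors are spread evenly over time and that valuable requests are rarely very early. Local uniformity provides both properties, and so does a short list of orders whose entropy is optimal up to a constant.

Three questions remain.

- The threshold (5) exceeds the uniform-order threshold $\varepsilon^{-2}\log(2m)$ by logarithmic factors. We do not know whether any of them is necessary.
- The list in Theorem 5 is obtained by sampling, and we do not give an explicit one.
- Our results concern LAP. We make no claim about how earlier random-order algorithms behave under UIOP.

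## Appendix A. Basic Facts about the Prices

Fix a resource $i$, and drop its index from $p$, $G$, $U$ and $\mathrm{Pay}$.

### Proof of Lemma 2

**Step 1: prices are bounded.** Consider the running maximum of the normalized price, which starts at $1$. Opening a frame does not increase it.

Call a chosen option *dense* if $v>M\|a\|$. A dense option multiplies the running maximum by at most $e^{\eta\|a\|}$. The sum of $\|a\|$ over the dense choices is at most $\Gamma(M)\le K$.

Any other non-null choice satisfies $0\le\Lambda pa_i<v\le M\|a\|$. In particular $M>0$, and the price rises by $\eta pa_i\le mJ\|a\|/\varepsilon$. Since LAP is feasible, the sum of $\|a\|$ over all choices is at most $mB_0$.

As $\eta K\le1/4$, every price is at most
$$e^{1/4}(1+m^2JB_0/\varepsilon)\le(mB_0/\varepsilon)^2.$$
Thus $y_f:=\log p_f\le Y:=2\log(mB_0/\varepsilon)$.

**Step 2: consumption is bounded.** Since $y_f=0$ for $f\le0$, telescoping gives $\sum_{f=1}^q(y_f-y_{f-r})\le rY$ for every lag $r\ge1$. Hence
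$$\sum_{f=1}^q(y_f-\log G_{f-1})\le\Big(\nu_*+\sum_h\nu_h(1+2^h)\Big)Y=(1+J/4)Y\le JY.$$
By the update rule, the left side equals $q\log(1-\alpha)+\sum\log(1+\eta a_i)$, where the sum runs over all choices.

We have $\log(1+\eta a_i)\ge\eta a_i/(1+\eta)$ and $-\log(1-\alpha)\le\alpha/(1-\alpha)$. Since $\eta,\alpha\le\varepsilon/8$, the total consumption is at most
$$\frac{(1+\eta)(1-\varepsilon)}{1-\alpha}B_0+\frac{2JY}{\eta}\le\Big(1-\frac\varepsilon2\Big)B_0+\frac{32\rho J^2}{\varepsilon}\log\frac{mB_0}{\varepsilon}.$$
By (2), the last term is at most $\varepsilon B_0/4$. The claim follows because $\varepsilon B_0/4\ge1$. ∎

### Proof of Lemma 3

Put
$$P=\sum_{f=1}^qp_f,\qquad E_h=2^{-h}\sum_{f=1}^q\big(\sqrt{p_f}-\sqrt{p_{f-2^h}}\big)^2,\qquad E=\sum_{h=0}^{J-1}E_h.$$

**Step 1: oscillation raises payments.** Let $Z$ equal $\sqrt{p_f}$ with probability $\nu_*$ and $\sqrt{p_{f-2^h}}$ with probability $\nu_h$. The AM–GM inequality gives $G_f\le(\mathbb EZ)^2=\mathbb EZ^2-\operatorname{Var}Z$.

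The variance is a sum over unordered pairs of outcomes, each contributing the product of the two probabilities times the squared difference. Keep only the pairs that include the first outcome. Since $\nu_*\ge1/2$,
$$G_f\le\nu_*p_f+\sum_h\nu_hp_{f-2^h}-\sum_h2^{-h-3}\big(\sqrt{p_f}-\sqrt{p_{f-2^h}}\big)^2.$$
Sum over $f$ and use $\sum_{f=1}^qp_{f-2^h}\le P+2^h$. This gives $\sum_{f=1}^qG_f\le P+J/4-E/8$. As $G_0=1$ and $G_q\ge0$,
$$\sum_{f=1}^q(p_f-G_{f-1})\ge E/8-J.$$

Each payment equals the resulting price increase divided by $\eta$. Using $\alpha\le1/2$, we obtain
$$\begin{aligned}\mathrm{Pay}&=\frac1\eta\sum_{f=1}^q\big(p_f-(1-\alpha)G_{f-1}\big)=\frac\alpha\eta P+\frac{1-\alpha}\eta\sum_{f=1}^q(p_f-G_{f-1})\\&\ge(1-\varepsilon)\rho P+\frac E{16\eta}-\frac J\eta .\end{aligned} \tag{6}$$

**Step 2: oscillation bounds the cost of the optimum.** Let $\xi_f=U_f-\rho$, so that $\sum_f\xi_f=0$. For a set $I$ of frames, write $\xi(I)$ and $p(I)$ for the sums over $I$.

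A block $I$ of $r$ consecutive frames is a window with $|x_W-r\rho|\le1$. By (1) and $\rho\ge4$,
$$|\xi(I)|\le1+\tfrac12\sqrt{\rho(r\rho+1)}\le\rho\sqrt r. \tag{7}$$
Parseval's identity in the Haar basis of $\mathbb R^q$ gives
$$\sum_fp_f\xi_f=\sum_{h=0}^{J-1}\ \sum_{(I,I')}\frac{\big(p(I)-p(I')\big)\big(\xi(I)-\xi(I')\big)}{2^{h+1}},$$
where $(I,I')$ ranges over the left and right halves of the dyadic blocks of length $2^{h+1}$.

At level $h$, match each $f\in I'$ with $f-2^h\in I$. Every frame lies in exactly one matched pair. Write $|x-y|=|\sqrt x-\sqrt y|(\sqrt x+\sqrt y)$ and use $(\sqrt x+\sqrt y)^2\le2(x+y)$. By (7) and Cauchy–Schwarz, level $h$ contributes at most
$$\rho2^{-h/2}\sum_{\text{pairs}}|p_f-p_{f-2^h}|\le\rho\sqrt{2PE_h}\le\frac{E_h}{16\eta}+8\eta\rho^2P.$$
Sum over the $J$ levels and recall that $8\eta\rho J=\varepsilon$:
$$\sum_fp_fU_f\le(1+\varepsilon)\rho P+\frac E{16\eta}. \tag{8}$$
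Since $(1-2\varepsilon)(1+\varepsilon)\le1-\varepsilon$, the lemma follows from (6) and (8). ∎

## Appendix B. Proof of Theorem 2

Let $k=3B_0$, and take $C_0$ large enough that $\rho\ge10^5$. We use two kinds of *tests*. Each depends only on the relative order of at most $k$ requests.

- A *balance test* consists of a nonempty set $S$ with $|S|\le k$ and a function $\sigma:S\to\{-1,0,1\}$ with mean $\bar\sigma$. It fires if, for some $r$, there are $r$ requests that are consecutive in the order induced on $S$ and whose $\sigma$-sum differs from $r\bar\sigma$ by more than $\sqrt{\rho r}/12$.
- A *precedence test* consists of a set of $\lfloor1/(2\varepsilon)\rfloor+1$ requests, one of them marked. It fires if the marked request comes first among them.

**Step 1: tests rarely fire under uniform order.** A precedence test fires with probability at most $2\varepsilon$.

By Hoeffding (1963), a sum of $r$ draws without replacement from values in $[-1,1]$ deviates from its mean by more than $t$ with probability at most $2e^{-t^2/(2r)}$. A union bound over at most $k^2$ runs shows that a balance test fires with probability at most $2k^2e^{-\rho/288}$. By (3), $k\le(m\rho/\varepsilon)^c$ for an absolute constant $c$. This probability is therefore at most $\varepsilon/m$ when $C_0$ is large.

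**Step 2: a random test detects irregularity.** Let $u\in[0,1]^n$ have total $s\in[\rho,B_0]$. Draw independent variables $X_j\sim\mathrm{Bernoulli}(u_j)$ and $X'_j\sim\mathrm{Bernoulli}(s/n)$. Put
$$S=\{j:X_j+X'_j\ge1\},\qquad\sigma_j=X_j-X'_j.$$
Discard the outcome if $S$ is empty or $|S|>k$. The law of this random test does not depend on the order. We claim that on any fixed order in which $u$ is not $\rho$-regular, it is kept and fires with probability at least $1/2$.

Let $W$ violate (1), and put $D=|u(W)-x_W|$ and $z=u(W)+x_W$. Then $x_W<4D^2/\rho$ and $D>\rho/2$, so
$$0<z\le2x_W+D\le10D^2/\rho.$$
Let $r$ be the number of members of $S$ in $W$. Each of the following statements fails with probability at most $1/8$, by Chebyshev's or Markov's inequality.

- $s/2\le|S|\le3s$, since $|S|$ has mean in $[s,2s]$ and variance at most $2s$.
- $|\sum_j\sigma_j|\le4\sqrt s$, since this sum has mean $0$ and variance at most $2s$.
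- $r\le8z$, since $\mathbb Er\le z$.
- $|\sigma(W)|\ge D-\sqrt{8z}$, since $\sigma(W)$ has mean $u(W)-x_W$ and variance at most $z$.

Suppose all four hold. Using $r\le|S|$, we get $r|\bar\sigma|\le4\sqrt{sr/|S|}\le16\sqrt z$. Therefore
$$|\sigma(W)-r\bar\sigma|\ge D-19\sqrt z\ge\big(\sqrt{\rho/10}-19\big)\sqrt z\ge0.8\sqrt{\rho z/10}>\sqrt{\rho r}/12.$$
The members of $S$ in $W$ are consecutive in the induced order, so the test fires.

**Step 3: a random test detects early arrival.** Mark request $j$ and add $\lfloor1/(2\varepsilon)\rfloor$ other requests uniformly at random. If $j$ is observed, each added request precedes it with probability at most $\varepsilon$. The test then fires with probability at least $1/2$.

**Step 4: conclusion.** Suppose that
$$\text{every test fires under }\mathcal D\text{ with at most its uniform-order probability plus }\delta. \tag{9}$$
This holds for every $(k,\delta)$-UIOP distribution.

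Each nonzero witness has total in $[\rho,B_0]$, and the zero vector is always regular. Average over both the order and the random test. Steps 1 and 2 show that each witness is irregular with probability at most $2(\varepsilon/m+\delta)$. Steps 1 and 3 show that each request is observed with probability at most $4\varepsilon+2\delta$.

By Theorem 1, and since $\mathrm{ALG}\ge0$ always, the ratio is at least
$$1-3\varepsilon-(4\varepsilon+2\delta)-2(m+1)(\varepsilon/m+\delta)\ge1-11\varepsilon-6m\delta.$$
This proves part 1, using only (9).

For part 2, draw one test for each nonzero witness. The event that some kept test fires depends on at most $(m+1)k\le6mB_0$ requests. Its probability under $\mathcal D$ is thus at most $2\varepsilon+\delta$. So some witness is irregular with probability at most $4\varepsilon+2\delta$, and the ratio is at least $1-11\varepsilon-4\delta$. ∎

## Appendix C. Proof of Theorem 3

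Let $\rho\ge4$ be the least integer with $\rho\ge mq^2/\varepsilon$, where $q$ depends on $\rho$ through (2). By (3), $q$ grows only polylogarithmically in $\rho$. Hence such a $\rho$ exists, and $B_0=\tilde O(m\varepsilon^{-7})$. Put $\delta=1/B_0$.

**Step 1: the mean square drift is small.** Take $u\in[0,1]^n$ with total $s\in(0,B_0]$. Let $c_j=u_j-s/n$, and let $R_t$ be as in Remark 1. Then
$$Q:=\frac1n\sum_{t=0}^{n-1}R_t^2=\frac1n\sum_{l\in[n]}\ \sum_{j,j'\ne l}c_jc_{j'}\mathbf 1\{j\text{ and }j'\text{ precede }l\}.$$
Under uniform order,
$$\mathbb ER_t^2=\frac{t(n-t)}{n(n-1)}\sum_jc_j^2\le s.$$
Each indicator involves at most three requests, and $\sum_j|c_j|\le2s$. Thus $\mathbb EQ\le s+4\delta s^2$ under $\mathcal D$.

**Step 2: the maximum drift is small.** The path $R_t$ falls by at most $s/n$ per step, and $R_0=R_n=0$. If $R_t>\rho/4$, the path stays above $\rho/8$ for at least $\rho n/(8s)$ indices starting at $t$. If $R_t<-\rho/4$, the same argument applies backwards in time. In either case $Q\ge\rho^3/(512s)$. Markov's inequality gives
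$$\Pr\Big[\max_t|R_t|>\frac\rho4\Big]\le\frac{512(s^2+4\delta s^3)}{\rho^3}\le\frac{2560q^2}{\rho}\le\frac{2560\varepsilon}{m}.$$

**Step 3: conclusion.** We may assume $\mathrm{OPT}>0$. Apply Step 2 to the nonzero witnesses and to the vector $(B_0v_j^*/\mathrm{OPT})_j$, which lies in $[0,1]^n$ by hypothesis. With probability $1-O(\varepsilon)$, all witnesses are $\rho$-regular and
$$V_{\rm obs}\le\Big(\varepsilon+\frac1{4q}\Big)\mathrm{OPT}\le2\varepsilon\,\mathrm{OPT}.$$
Theorem 1 completes the proof. ∎

## Appendix D. Proof of Theorem 4

Suppose an algorithm has ratio $1-\varepsilon$ under $\mathcal D$, and let $\Pi=\{\pi_1,\dots,\pi_N\}$ be any set of orders. We bound $\mathcal D(\Pi)$ in two ways. Below, a *live* request has one non-null option, and all other requests have none. *Regret* means $\mathrm{OPT}-\mathrm{ALG}$, which is always nonnegative.

**First construction: $N\le m-1$.** Fix $2B$ live requests. Give value $2$ to a uniformly random half of them and value $1$ to the rest. Let $S_r$ be the first $B$ live requests in $\pi_r$, and draw independent fair bits $c_1,\dots,c_N$.

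- For $r\le N$, each member of $S_r$ needs $c_r$ units of resource $r$, and no other request needs that resource.
- In *world* $w\in\{0,1\}$, every live request needs $w$ units of resource $N+1$.
- Any remaining resources are unused.

Finally, permute the resource names uniformly at random. Then $\mathrm{OPT}=3B$ in world $0$ and $\mathrm{OPT}=2B$ in world $1$.

Fix the order $\pi_r$. Through the arrival of all of $S_r$, the cases $(w,c_r)=(0,1)$ and $(w,c_r)=(1,0)$ give identically distributed observations, because they differ by exchanging two resource names. Let $x$ be the expected amount of value-$1$ requests accepted from $S_r$ in these two cases.

The set $S_r$ contains $B/2$ such requests on average. The expected regret is therefore at least $B/2-x$ in the first case and at least $x$ in the second. Each case has probability $1/2$ in its world. Adding the two worlds gives $\mathcal D(\Pi)B/4\le5\varepsilon B$, that is, $\mathcal D(\Pi)\le20\varepsilon$.

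**Second construction: $2^{N+1}B\le n$.** Begin with two disjoint sets of $2^NB$ requests. For each order of $\Pi$ in turn, scan the order until half of one set has appeared. Keep that half, and keep the last half of the other set. We end with sets $A,A'$ of size $B$ such that, in every order of $\Pi$, one wholly precedes the other.

Make these requests live, each needing one unit of resource $1$. Consider the four instances in which the values on $(A,A')$ are $(2,1)$, $(2,4)$, $(1,2)$ and $(4,2)$.

Fix an order in $\Pi$. In two of the instances the earlier set has value $2$, and these two are indistinguishable until the later set begins. If the algorithm spends an expected fraction $x$ of its budget on the earlier set, its expected regrets divided by OPT are at least $(1-x)/2$ and $x/2$. Adding the four instances gives $\mathcal D(\Pi)/2\le4\varepsilon$, that is, $\mathcal D(\Pi)\le8\varepsilon$.

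**Conclusion.** Let
$$N=\max\{m-1,\ \lfloor\log_2(n/B)\rfloor-1\}\ge\tfrac14\big(m+\log_2(n/B)\big).$$
Every set of at most $N$ orders has probability at most $20\varepsilon$. The orders outside the $N$ most likely ones therefore carry probability at least $1-20\varepsilon$, and each of them has probability at most $20\varepsilon/N$. The entropy is at least $(1-20\varepsilon)\log(N/(20\varepsilon))$. ∎

## Appendix E. Proof of Theorem 5

Use the parameters of Theorem 2 with accuracy $\varepsilon'=\varepsilon/17$. Put $k=3B_0$ and $\delta=\varepsilon'/m$.

**Step 1: grouping.** Let $d=\lfloor B/B_0\rfloor$. Partition the labels into $n'=\lceil n/d\rceil\le3B_0n/B$ groups of size at most $d$. We use only orders in which each group arrives consecutively, in a fixed internal order.

Treat a group as one request. Its options are the sums of options of its members, with consumptions divided by $d$. The budget becomes $B/d\ge B_0$, and OPT is unchanged.

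At fixed prices, a surplus-maximizing option for a group is found by maximizing separately for each member. The safeguard is checked before the group begins. Hence LAP on groups can be run online, one member at a time.

**Step 2: sampling the list.** There are at most $(3n'+1)^k+(n')^k\le(5n')^k$ tests on the $n'$ groups. Draw
$$N=\lceil k\delta^{-2}\log(5n')\rceil$$
independent uniform orders of the groups. By Hoeffding's inequality, the fraction of them on which a given test fires exceeds its mean by more than $\delta$ with probability at most $e^{-2N\delta^2}\le(5n')^{-2k}$.

By a union bound, some list satisfies (9). The tests do not depend on the instance, so this one list serves all instances. Step 4 of Appendix B gives ratio $1-11\varepsilon'-6m\delta=1-\varepsilon$.

Finally, $\log(5n')\le\log(15B_0)\cdot\log(n/B)$, because both factors exceed $2$. Since $B_0$ and $1/\delta$ are polynomial in $m/\varepsilon$,
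$$\log N\le\log\log(n/B)+O(\log(m/\varepsilon)).\qquad∎$$
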